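\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Undecidability of the Computational Phase Transition for Asymmetric Two-State Spin Systems of Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a finite family of two-state edge interactions and external fields with positive rational weights. The interactions need not be symmetric, and they may be placed arbitrarily on graphs of maximum degree three. From any Turing machine we compute such a family. If the machine does not halt, the Glauber dynamics mixes in $O(n\log n)$ steps on every instance and the partition function has an FPRAS. If it halts, the mixing time can be exponential and approximation is NP-hard. Hence polynomial mixing is undecidable, and so is approximability unless NP$=$RP. We also give a rapidly mixing family without strong correlation decay on trees, and an NP-hard family that mixes rapidly on all instances of girth at least $10$.

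\medskip\noindent\textsl{Keywords:} Two-state spin system; Partition function; Self-avoiding tree; Glauber dynamics; Undecidability
\end{abstract}

\section{Introduction}

A two-state spin system puts a sign on each vertex of a graph and weighs each configuration by a product of edge and vertex factors. The total weight is the partition function. A central aim of approximate counting is to tell, from the factors alone, whether this number can be approximated in polynomial time.

Weitz \cite{We06} showed that a marginal probability on a graph equals a marginal probability on its self-avoiding tree. Zhang, Liang and Bai \cite{ZLB} applied this to general two-state systems, in which every edge has its own positive, possibly asymmetric interaction. They obtained an FPTAS when $(d-1)\tanh J<1$, where $d$ bounds the degrees and $J$ bounds the couplings. They ended by asking whether this condition is sharp for general two-state systems.

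For a single symmetric antiferromagnetic interaction with a uniform field, the sharp condition has since been found. It is uniqueness of the Gibbs measure on regular trees. There is an FPTAS inside the uniqueness region \cite{LLY,SST}, and approximation is NP-hard outside it \cite{SS,GSV}. Recent work proves polynomial mixing at the threshold itself \cite{CCYZ,CJM}. Explicit classifications are also known when the degree is unbounded and all external fields are allowed \cite{CDG}. Since the self-avoiding tree exists for every two-state system, one might expect some condition on trees to classify the general bounded degree case as well.

We prove that no decidable condition does so. Consider finite families of positive rational interactions and fields on graphs of maximum degree three. Theorem \ref{main} turns a Turing machine into a family which is NP-hard and slowly mixing if the machine halts, and which otherwise has mixing time $O(n\log n)$ and an FPRAS. Two states and degree three are the smallest parameters for which this can happen. The size of the family depends on the machine, and its interactions are asymmetric and of both signs.

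The same construction shows that two features of the symmetric antiferromagnetic theory fail in general (Theorem \ref{trees}). A family can mix rapidly on all graphs although boundary influence on trees does not decay at all. A family can also be NP-hard although it mixes rapidly on all graphs of girth at least $10$. Thus, in spite of the self-avoiding tree, locally tree-like graphs are not the worst case.

The self-avoiding tree is also the main obstacle to a proof. It shows that any field produced by a gadget with cycles is produced by a pinned tree as well, so a single marginal cannot certify that a cycle is present. We use the operator norm of the covariance matrix instead. In a weakly coupled Ising ferromagnet whose magnetization exceeds $1/\sqrt5$, closing a triangle \emph{increases} this norm, while pinning decreases it. We then attach further spins whose mean-field transition measures the norm to any prescribed precision. Finally, triangles suffice to encode the undecidable problem on finite permutation actions found by Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} in their disproof of the Aldous--Lyons conjecture.

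The other tools are known. They are Dobrushin's condition in spectral form \cite{Ha06,Wu06}, spectral independence \cite{ALO,CLV}, and reduction from MAX-CUT by gadgets with two phases \cite{DFJ,SS}, in a mean-field form similar to \cite{GKK}. An earlier undecidability theorem of a related kind, for quantum lattice systems with many local states, is \cite{CPW}.

Section 2 contains the definitions. Section 3 relates triangles to correlations. Section 4 constructs the families and determines their complexity. The main theorems are proved in Section 5, and Section 6 discusses what remains open.

\section{Notations and Definitions}

Graphs are finite and simple unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The logarithms of positive rationals form a dense additive group, denoted by $\mathbb G$.

\begin{definition}
A \emph{family} $\Gamma$ consists of finitely many maps $\beta:\{\pm1\}^2\to\mathbb G$ and finitely many maps $h:\{\pm1\}\to\mathbb G$. A \emph{$\Gamma$-system} is a graph $G=(V,E)$ of maximum degree at most $3$, with an orientation and a map $\beta_{ij}\in\Gamma$ for each edge, and a map $h_i\in\Gamma$ for each vertex. Its Gibbs measure is
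$$P_G(\sigma)=\frac1{Z(G)}\exp\Big(\sum_{(i,j)\in E}\beta_{ij}(\sigma_i,\sigma_j)+\sum_{i\in V}h_i(\sigma_i)\Big).$$
\end{definition}

Put $n=|V|$. A \emph{pinning} conditions on the spins of some vertices. One step of the Glauber dynamics resamples a uniformly chosen unpinned spin given all the others.

\begin{definition}
$\Gamma$ is \emph{easy} on a class of $\Gamma$-systems if the Glauber dynamics has mixing time $O(n\log n)$, uniformly over the class and over all pinnings. It is \emph{easy} if this holds on all $\Gamma$-systems. It is \emph{hard} if, for some $c>0$, approximating $Z(G)$ within a factor $e^{cn}$ is NP-hard and there are arbitrarily large unpinned $\Gamma$-systems with mixing time at least $e^{cn}$.
\end{definition}

An easy family has a fully polynomial randomized approximation scheme (FPRAS). Indeed, $Z(G)$ is determined by a product of $n$ conditional marginals, which are bounded below and can be estimated by sampling.

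\begin{definition}
A \emph{rule} of degree $\Delta\ge2$ is a finite set of \emph{stars} $(\ell;\ell_1,\dots,\ell_\Delta;T)$. Here $\ell,\ell_1,\dots,\ell_\Delta$ are pairwise distinct labels and $T\in\{0,\dots,\Delta^2\}$. An \emph{arrangement} is a graph in which each vertex $u$ carries a star, whose first entry is the label of $u$, and the neighbors of $u$ have distinct labels taken from $\ell_1,\dots,\ell_\Delta$.

The vertex $u$ is \emph{full} if it has degree $\Delta$. Let $T_u$ be the last entry of its star, and let $t_u$ be the number of ordered pairs of adjacent neighbors of $u$. We require of a rule that $t_u\le T_u$ at every full vertex of every arrangement.
\end{definition}

\begin{definition}
A vertex is \emph{perfect} if it is full and $t_u=T_u$. A nonempty arrangement is \emph{perfect} if all its vertices are. An arrangement is \emph{$\lambda$-deficient} if in each induced subgraph, regarded as an arrangement by itself, at least a fraction $\lambda$ of the vertices are imperfect.
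\end{definition}

\section{Triangles and Correlations}

Let $U$ be an arrangement. Give each vertex $u$ spins $\sigma_{u,0},\dots,\sigma_{u,\Delta}$ and a probability measure $\nu_u$ on them. For an edge $e=uv$ put $\sigma_e=\sigma_{u,i}\sigma_{v,j}$, where $i$ is the position of the label of $v$ in the star of $u$, and $j$ is defined symmetrically. This section studies the measure proportional to
$$\exp\Big(\eps\sum_e\sigma_e\Big)\prod_u\nu_u .$$
Let $\nu^0_u$ be the law under which all spins of $u$ equal one Ising spin in the field
$$B(T_u)=\frac12\log3+\frac{3T_u}{32\Delta}\,\eps^2 .$$
Call $(\nu_u)$ \emph{admissible} if the total variation distance from $\nu_u$ to $\nu_u^0$ is at most $3\eps^4$ for full $u$, and at most $(\Delta+3)\eps$ for the other $u$. For $u\ne v$ let $C(u,v)$ be the supremum of $|\Cov(\sigma_{u,0},\sigma_{v,0})|$ over all admissible choices, and put $C(u,u)=0$.

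\begin{theorem}\label{gap}
From $\Delta$ and a rational $\lambda\in(0,1]$ one can compute $\eps\in\mathbb G\cap(0,1)$ and rationals $0<s_-<s_+$ such that the following hold for every rule of degree $\Delta$.

(a) If $U$ is $\lambda$-deficient, then $\|C\|\le s_-$.

(b) If $U$ is perfect and $(\nu_u)$ is admissible, then
$$s_+\le\frac1{|U|}\sum_u\sum_{v\ne u}\Cov(\sigma_{u,0},\sigma_{v,0})\le\frac32s_- .$$
\end{theorem}

The proof needs two lemmas. In this section all implied constants are computable from $\Delta$.

\begin{lemma}\label{cluster}
There are $\eps_0,K>0$, computable from $\Delta$, with the following property. Put $A(u,v)=K(2\Delta)^{-d(u,v)}$, where $d$ is the graph distance. For $0\le\eps\le\eps_0$ and arbitrary $(\nu_u)$, the covariance of a spin of $u$ and a spin of $v$

(i) has absolute value at most $A(u,v)$;

(ii) differs from its Taylor polynomial in $\eps$ of order $k\le3$ by at most $\eps^{k+1}A(u,v)$;

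(iii) changes by at most $\eta A(u,v)$ if fields of size at most $\eta$ are added to the spins.
\end{lemma}

\begin{proof}
Allow complex $|\eps|\le2\eps_0$, and complex fields of modulus at most $1/(10(\Delta+1))$ on the spins. The tilted and normalized measures $\nu_u$ have total variation at most $2$. Expand $\prod_e(1+(e^{\eps\sigma_e}-1))$ into connected edge sets. A connected set of $k$ edges has weight at most $(8|\eps|)^k$ in modulus.

For small $\eps_0$ the Koteck\'y--Preiss theorem \cite{KP} applies. It writes the logarithm of the partition function as single-vertex terms plus a sum over clusters, and the clusters through a given vertex with at least $k$ edges contribute at most $(2\Delta)^{-k}$. For $u\ne v$, a derivative in a field at $u$ and a field at $v$ sees only clusters containing both vertices. By Cauchy's estimate the covariance is therefore analytic and $O((2\Delta)^{-d(u,v)})$ when the fields are restricted to half the radius. This is (i). Cauchy's estimate in $\eps$ gives (ii). Cauchy's estimate in a scalar multiplying the added fields gives (iii), since the bounds are uniform in $(\nu_u)$.
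\end{proof}

Note that $A$ is symmetric with row sums $O(1)$. Call $u$ \emph{deep} if every vertex within distance $3$ of $u$ is full. Put $\chi=3/4$ and $\varrho=27/256$.

\begin{lemma}\label{rows}
For $v\ne u$ let $c_{uv}$ be $\Cov(\sigma_{u,0},\sigma_{v,0})$ or its absolute value, computed for an admissible choice which may depend on $v$. Then $c_{uv}=\chi^2\eps+O(\eps^2)$ for $v\sim u$, and
\begin{equation}\label{crude}
\sum_{v\ne u}c_{uv}=\chi^2\eps\deg u+O(\eps^2).
\end{equation}
Moreover, there is a rational polynomial $s=s(\eps)=\Delta\chi^2\eps+O(\eps^2)$, computable from $\Delta$, such that every deep $u$ satisfies
\begin{equation}\label{fine}
\sum_{v\ne u}c_{uv}=s+\varrho\eps^3\Big(t_u-\frac1{2\Delta}\sum_{v\sim u}(T_u+T_v)\Big)+O(\eps^4).
\end{equation}
\end{lemma}

\begin{proof}
The Taylor coefficient of order $k$ is a sum of joint cumulants, under the product measure, of the two spins and $k$ variables $\sigma_e$. Such a cumulant vanishes unless the edges form a connected graph containing $u$ and $v$. In the field $\frac12\log3$ a spin has mean $m=1/2$ and variance $\chi$. So the first-order coefficient is $\chi^2+O(\eps)$ for $v\sim u$ and zero otherwise. With Lemma \ref{cluster}(ii) this proves the first two claims.

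Let $u$ be deep. By the same expansion, replacing $(\nu_v)$ by $(\nu_v^0)$ changes the covariances with $u$ by $O(\eps^4)$ in total. The resulting model is an Ising ferromagnet. Its covariances are nonnegative by the FKG inequality, so the absolute values may be dropped. It remains to expand $\partial_u\sum_{v\ne u}\partial_v\log Z$ to third order, where $\partial_v$ is the derivative in the field at $v$. The mean $m_i$ and variance $\chi_i$ of an uncoupled spin satisfy $\partial_im_i=\chi_i$ and $\partial_i\chi_i=-2m_i\chi_i$.

The dependence of the fields on $T$ matters only in the first-order term, which is
$$\eps\sum_{v\sim u}\chi_u\chi_v=\Delta\chi^2\eps-\frac{\varrho\eps^3}{2\Delta}\sum_{v\sim u}(T_u+T_v)+O(\eps^5).$$
In the other terms we may take all fields equal to $\frac12\log3$. Consider the connected subgraphs through $u$ with at most three edges. Their numbers depend only on $\Delta$, except for triangles and paths of length three. There are $t_u/2$ triangles. There are $\Delta(\Delta-1)^2-t_u$ such paths with $u$ as an end, and equally many with $u$ as an inner vertex.

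The joint cumulant of the three edge variables is $m_1\chi_2\chi_3m_4$ for a path $1234$, and
$$\chi_1\chi_2+\chi_1\chi_3+\chi_2\chi_3-2\chi_1\chi_2\chi_3$$
for a triangle $123$. Applying $\partial_u\sum_{v\ne u}\partial_v$ gives $8m^2\chi^2(1-2\chi)$ for a triangle, $\chi^3(\chi-4m^2)$ for an end, and $4m^2\chi^2(m^2-\chi)$ for an inner vertex. Hence the coefficient of $\eps^3t_u$ is
$$4m^2\chi^2(1-2\chi)-\chi^3(\chi-4m^2)-4m^2\chi^2(m^2-\chi)=\chi^3(5m^2-1)=\varrho .$$
The terms that depend only on $\Delta$ define $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $U$ be $\lambda$-deficient. The matrix $C$ is symmetric and nonnegative, so $\|C\|=f^{\top}Cf$ for a unit vector $f\ge0$. Put
$$\mathcal E=\sum_{uv\text{ edge}}(f_u-f_v)^2+\sum_u(\Delta-\deg u)f_u^2\le2\Delta .$$
A vertex that is not deep is within distance $3$ of one that is not full. This and the Cauchy--Schwarz inequality give
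\begin{equation}\label{grad}
\sum_{u\text{ not deep}}f_u^2=O(\mathcal E),\qquad\sum_{uv\text{ edge}}|f_u^2-f_v^2|=O(\sqrt{\mathcal E}).
\end{equation}
Apply Lemma \ref{rows} to the identity
$$f^{\top}Cf=\sum_uf_u^2\sum_vC(u,v)-\frac12\sum_{u,v}C(u,v)(f_u-f_v)^2,$$
keeping only adjacent pairs in the last sum. By (\ref{grad}), replacing $T_v$ by $T_u$ in (\ref{fine}) costs $O(\eps^3\sqrt{\mathcal E})$. We obtain
$$f^{\top}Cf\le s-(\chi^2\eps-O(\eps^2))\mathcal E-\varrho\eps^3\sum_{u\text{ full}}(T_u-t_u)f_u^2+O(\eps^3\sqrt{\mathcal E}+\eps^4).$$

A vertex that is imperfect in the level set $\{f^2>r\}$ is either imperfect in $U$ or has a neighbor outside the level set. Integrating over $r>0$ and using (\ref{grad}) gives
$$\lambda\le\sum_{u\text{ imperfect}}f_u^2+O(\sqrt{\mathcal E})\le\sum_{u\text{ full}}(T_u-t_u)f_u^2+O(\sqrt{\mathcal E}).$$
Since $O(\eps^3\sqrt{\mathcal E})-\frac12\chi^2\eps\mathcal E\le O(\eps^5)$, it follows that $\|C\|\le s-\varrho\lambda\eps^3+O(\eps^4)$ for small $\eps$.

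If $U$ is perfect, every vertex is deep and the bracket in (\ref{fine}) sums to zero over $u$. The average in (b) is then $s+O(\eps^4)$. Choose $\eps\le\eps_0$ so small that both error terms are below $\varrho\lambda\eps^3/4$ and that $\varrho\eps^3<s/10$. Any rationals $s_-<s_+$ between $s-\frac34\varrho\lambda\eps^3$ and $s-\frac14\varrho\lambda\eps^3$ will do.
\end{proof}

\section{Approximating the Partition Function}

We now turn the gap in Theorem \ref{gap} into a phase transition. The vertices of an arrangement will be called \emph{satellites}. Each satellite is weakly coupled to one \emph{hub}, and each hub to many satellites. To keep the degree at three, satellites and hubs are represented by paths of strongly coupled vertices, called \emph{chains} of \emph{beads}. Each end of an edge has a type, called its \emph{port}. Asymmetric interactions freeze every vertex that has the wrong ports.

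\medskip
\noindent\textbf{Algorithm for the Family $\Gamma(\mathcal R,\lambda)$}\\
\textbf{Input:} a rule $\mathcal R$ of degree $\Delta$ and a rational $\lambda\in(0,1]$.\\
\textbf{Output:} a family $\Gamma$.

\smallskip
\noindent\textbf{Step 1.} Take $\eps,s_-,s_+$ from Theorem \ref{gap} and a rational $\delta>0$ with $(1+\delta)/s_+<(1-\delta)/s_-$. Choose, in this order, a small $\gamma>0$, a large even integer $D\ge\Delta$, a number $\eta>0$ with
$$(1+\delta)/s_+\le D\eta^2\le(1-\delta)/s_-,$$
a large $L_1$, and a large $L_2$. The numbers $\gamma,\eta,L_1,L_2$ lie in $\mathbb G$, with $\gamma\le\delta/6$ and $\eta,e^{-L_1}\le\eps^4$. The proofs below say how small or large they must be. All these requirements are computable from $\Delta$ and $\lambda$ alone.

\smallskip
\noindent\textbf{Step 2.} For each star $(\ell;\ell_1,\dots,\ell_\Delta;T)$ define a satellite chain with beads $0,\dots,\Delta$. Bead $i\ge1$ has the port $(\ell,\ell_i)$. Bead $0$ has the port $\mathsf{sat}$ and a field in $\mathbb G$ within $\eps^4$ of $B(T)$, chosen as a function of $T$. Define one hub chain with beads $0,\dots,D+2$, of which $D$ have the port $\mathsf{hub}$ and three have the port $\mathsf{link}$. All other fields are zero.

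\smallskip
\noindent\textbf{Step 3.} Define the following types of edges.
\begin{itemize}
\item \emph{Base edges} have ports $(\ell,\ell')$ and $(\ell',\ell)$, and coupling $\eps$.
\item \emph{Spokes} have ports $\mathsf{sat}$ and $\mathsf{hub}$, and coupling $\eta$ or $-\eta$.
\item \emph{Links} have the port $\mathsf{link}$ at both ends, and coupling $-\gamma$.
\item For each type of chain and each $i$, a \emph{strong edge} has coupling $iL_1$ and two new ports. One is given to bead $i-1$ and the other to bead $i$ of that type.
\end{itemize}

\noindent\textbf{Step 4.} Number the ports $1,2,\dots$. For an edge type with ports $p,p'$ and coupling $J$, and for a bead with field $B$ and ports $p_1,\dots,p_k$, put into $\Gamma$ the maps
$$\beta(x,y)=Jxy+L_2(4^px+4^{p'}y),\qquad h(x)=\Big(B-L_2\sum_i4^{p_i}\Big)x .$$

\medskip
A $\Gamma$-system is an Ising model with the couplings of Step 3. Call a vertex \emph{sound} if the ports of its incident edges are exactly those of its bead. A sound vertex has the intended total field $B$. Any other vertex has total field at least $L_2-1$ in absolute value, because a sum of at most three powers of $4$ determines its terms.

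A \emph{block} is a connected component of the sound unpinned vertices under strong edges. The ports of strong edges are private, so a block consists of consecutive beads of one type of chain. It is \emph{complete} if it is the whole chain. The complete satellite blocks and the base edges between them form an arrangement. It has no loops or parallel edges, since the labels in a star are distinct. We call it the \emph{arrangement of the system}. A pinning replaces it by an induced subgraph.

\begin{theorem}\label{transfer}
Let $\Gamma=\Gamma(\mathcal R,\lambda)$.

(a) $\Gamma$ is easy on the class of systems whose arrangement is $\lambda$-deficient.

(b) If $\mathcal R$ has a perfect arrangement, then $\Gamma$ is hard.
\end{theorem}

Three lemmas prepare the proof.

\begin{lemma}\label{freeze}
Condition on all spins outside a block. If the block is complete, then given its bead $0$ it is constant with probability at least $1-e^{-L_1}$. If it is incomplete, then with at least this probability it is in one particular state, which depends only on the spins of unsound and pinned vertices. An unsound vertex, given all other spins, has the sign of its field with probability at least $1-e^{-L_2}$.
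\end{lemma}

\begin{proof}
An incomplete block is joined by a strong edge, at one end or at both, to an unsound or pinned vertex. Exactly one state maximizes the contribution of the strong edges. It breaks no strong edge, unless the two outside spins differ, in which case it breaks only the weakest one. Every other state loses at least $2L_1$. The same loss is incurred by a nonconstant complete block. The remaining terms of the energy, and the number of states, are bounded independently of $L_1$. This proves the first two claims for large $L_1$. The last one holds for large $L_2$.
\end{proof}

\begin{lemma}\label{si}
There is a constant $K_0$ such that $\Var(\sum_va_v\sigma_v)\le K_0\|a\|^2$ for every vector $a$, every $\Gamma$-system with $\lambda$-deficient arrangement, and every pinning.
\end{lemma}

\begin{proof}
Call the complete satellite blocks \emph{inner}. Divide the other unpinned vertices into \emph{outer sites} of three classes: complete hub blocks ($\mathsf H$), incomplete blocks ($\mathsf I$), and single unsound vertices ($\mathsf U$).

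Given the outer spins, the inner blocks form the model of Section 3 with admissible $(\nu_u)$. Indeed, a full satellite differs from $\nu_u^0$ only through the rounding of its field, the field from its spoke, and its nonconstant states. A satellite that is not full also receives at most $\Delta$ fields of size $\eps$. Admissibility persists if the outer spins take arbitrary values in $[-1,1]$.

Let $\mu$ be the marginal law of the outer sites. For distinct outer sites $i,j$ put
$$Q_{ij}=\sum_{e\text{ joins }i,j}|J_e|+\sum_{e,e'}|J_e||J_{e'}|\sup|\Cov(\sigma_b,\sigma_{b'})| .$$
In the second sum $e$ joins $i$ to an inner bead $b$, and $e'$ joins $j$ to an inner bead $b'$. The covariance is that of the inner model, and the supremum is over outer spins in $[-1,1]$. Covariances are second derivatives of the inner log-partition function. So a change at $j$ tilts the conditional law of $i$ under $\mu$ by a factor $e^g$, where $g$ has oscillation at most $4Q_{ij}$.

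The matrix $Q$ is symmetric. By Lemma \ref{cluster}(i), its row sums on $\mathsf H\cup\mathsf I$ are at most a constant $K_1$ independent of $L_1$ and $L_2$, since no strong edge joins two blocks. All its row sums are at most a constant $K_2$ independent of $L_2$. The sets of inner satellites attached to different hubs are disjoint, and each has at most $D$ elements. Hence Theorem \ref{gap}(a) gives
$$\|Q_{\mathsf{HH}}\|\le3\gamma+D\eta^2\|C\|\le1-\delta/2 .$$

Let $c_{ij}$ be the Dobrushin coefficient of $\mu$, that is, the largest total variation distance between two conditional laws of $i$ that differ only in the state of $j$. Along the tilts $e^{\theta g}$, $0\le\theta\le1$, the law moves in total variation at speed $\frac12\E_\theta|g-\E_\theta g|$. This is at most $Q_{ij}$. It is at most $4\zeta Q_{ij}$ if one state has probability at least $1-\zeta$. The estimates in the proof of Lemma \ref{freeze} hold for these tilted laws as well, provided $j\notin\mathsf U$ when $i\in\mathsf I$. So the norms of the nine blocks of $(c_{ij})$, in the order $\mathsf H,\mathsf I,\mathsf U$, are at most the entries of
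$$\begin{pmatrix}1-\delta/2&K_1&K_2\\4e^{-L_1}K_1&4e^{-L_1}K_1&K_2\\4e^{-L_2}K_2&4e^{-L_2}K_2&4e^{-L_2}K_2\end{pmatrix}.$$
Take first $L_1$ and then $L_2$ so large that this matrix has spectral radius at most $1-\delta/4$. The spectral radius $r$ of $(c_{ij})$ is no larger. By Wu's inequality \cite{Wu06}, every function $\psi$ of the outer sites satisfies
$$(1-r)\Var_\mu\psi\le\sum_i\E_\mu\Var(\psi\mid\text{all sites except }i).$$

Let $f=\sum a_v\sigma_v$, and let $\psi$ be its conditional mean given the outer spins. By Lemma \ref{cluster}(i) the conditional variance of $f$ is $O(\|a\|^2)$. By the same bound, the oscillation of $\psi$ in site $i$ is at most $\sum_vA'_{iv}|a_v|$, for a nonnegative matrix $A'$ with bounded row and column sums. Thus $\Var_\mu\psi=O(\|a\|^2)$ too, and the lemma follows.
\end{proof}

Now let $F$ be a perfect arrangement. Its size is not computable from $\mathcal R$, so our error bounds must not depend on it. For the moment, collapse every chain to a single spin. Let $\widehat C$ be the covariance matrix of the resulting Ising model on $F$, without spokes. By Theorem \ref{gap}(b),
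$$\alpha:=\frac{D\eta^2}{|F|}\sum_u\sum_{v\ne u}\widehat C(u,v)\in[1+\delta,3/2].$$

\begin{lemma}\label{cloud}
For every multiple $N$ of $|F|$, one can attach copies of $F$ to $N$ hubs, using all their spokes, so that the following holds. After the satellites are summed out, the logarithm of the weight of a hub configuration $x$ is within $K_3N/\sqrt D$ of
$$c_FN+\frac{\alpha N}2m(x)^2,\qquad m(x)=\frac1N\sum_ix_i .$$
Here $c_F$ does not depend on $x$ or $N$, and $K_3$ is computable from $\Delta$ and $s_-$. The graph has a symmetry which reverses all hub spins.
\end{lemma}

\begin{proof}
Let $F^*$ be a disjoint union of copies of $F$ with $ND/2$ vertices, and extend $\widehat C$ to it. Choose uniformly at random a map $\pi$ from $F^*$ to the hubs with all fibres of size $D/2$. Take two copies of $F^*$. Join $u$ to $\pi(u)$ with coupling $\eta$ in the first copy and $-\eta$ in the second. Exchanging the copies while reversing the hubs is the required symmetry.

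Expand the log-partition function of the two copies in the fields $\pm\eta x_{\pi(u)}$. The linear terms cancel, and the diagonal quadratic terms do not depend on $x$. By Lemma \ref{cluster}(iii), the result is
$$c_FN+X+O(\eta^3ND),\qquad X=\eta^2\sum_{u\in F^*}\sum_{v\ne u}\widehat C(u,v)x_{\pi(u)}x_{\pi(v)} .$$
For fixed $x$ we have $\E X=\frac12\alpha Nm(x)^2+O(\eta^2)$. Exchanging two values of $\pi$ changes $X$ by $O(\eta^2)=O(1/D)$. Azuma's inequality for random permutations gives
$$\Pr(|X-\E X|>\zeta N)\le2\exp(-\Omega(\zeta^2ND)).$$
Take for $\zeta$ a large multiple of $D^{-1/2}$. A union bound over the $2^N$ configurations $x$ then shows that a suitable $\pi$ exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
(a) We use the following theorem \cite{CLV,BCC}. A Gibbs measure on a graph of bounded degree has mixing time $O(n\log n)$ if, under every pinning, its marginals are bounded below and the largest eigenvalue of its influence matrix is bounded. Our marginals are bounded below because $\Gamma$ is finite. For two states the influence matrix is $\mathrm{diag}(\Var\sigma_v)^{-1}\Cov-I$, which is bounded by Lemma \ref{si}.

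(b) Put $g(y)=\log(2\cosh y)-y^2/(2\alpha)$. The derivative $g'$ is strictly concave on $(0,\infty)$ and vanishes at $0$ and at one point $y_*>0$. So $g$ attains its maximum $g_*$ exactly at $\pm y_*$. Put $m_*=\tanh y_*=y_*/\alpha$. There is $c_1>0$, computable from $\delta$, such that for all $\alpha\in[1+\delta,3/2]$ we have $m_*\ge c_1$ and
\begin{equation}\label{well}
g(y)\le g_*-c_1(|\tanh y|-m_*)^2\ \text{ for all }y,\qquad g(y)\le g_*-c_1\ \text{ for }|y|\le y_*/2 .
\end{equation}

Let $H$ be a cubic graph with $k$ vertices. For each vertex $a$ take a copy of the graph of Lemma \ref{cloud}, with hub spins $x_{a,1},\dots,x_{a,N}$ of mean $m_a$. For each edge $ab$ and each $i$, join the $i$th hubs of $a$ and $b$ by a link. Expanding hubs and satellites into chains gives a $\Gamma$-system $G$ in which every vertex is sound. We read the spin of a chain at its bead $0$.

By Lemma \ref{freeze}, allowing nonconstant chains multiplies the weight of each $x$ by a factor between $1$ and $(1-e^{-L_1})^{-k(D+1)N}$. For large $L_1$ this is at most $e^{kN/\sqrt D}$. Put $\xi=(K_3+1)/\sqrt D$. For a constant $c_F'$, the logarithm of the weight of $x$ in $G$ is then within $\xi kN$ of
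\begin{equation}\label{weight}
c_F'kN+\frac{\alpha N}2\sum_am_a^2-\gamma\sum_{i=1}^N\sum_{ab\in E(H)}x_{a,i}x_{b,i}.
\end{equation}

We have $\alpha m^2/2=\max_y(ym-y^2/(2\alpha))$, and the maximizer $y=\alpha m$ takes only $N+1$ values. Hence $N^{-1}\log Z(G)-c_F'k$ is within $k(\xi+N^{-1}\log(N+1))$ of the maximum over $y\in\mathbb R^k$ of
$$\Psi(y)=\log\sum_{z\in\{\pm1\}^k}\exp\Big(y\cdot z-\gamma\sum_{ab}z_az_b\Big)-\frac{\|y\|^2}{2\alpha}.$$
For small $\gamma$, the cluster expansion used in Lemma \ref{cluster} gives, uniformly in $y$,
$$\Psi(y)=\sum_ag(y_a)-\gamma\sum_{ab}\tanh y_a\tanh y_b+O(\gamma^2k).$$
Put $d_a=\big||\tanh y_a|-m_*\big|$. Rounding each $y_a$ to $\pm y_*$ loses at most $\sum_a(3\gamma d_a-c_1d_a^2)=O(\gamma^2k/c_1)$ in the two sums, by (\ref{well}). Therefore
$$\max\Psi=kg_*+\gamma m_*^2\big(2\,\mathrm{maxcut}(H)-3k/2\big)+O(\gamma^2k/c_1).$$

There is an absolute constant $\rho>0$ such that approximating the maximum cut of a cubic graph within $\rho k$ is NP-hard \cite{BK}. Choose $\gamma$, then $D$, then $N$, so that the errors above add up to at most $\frac12\gamma c_1^2\rho k$. Only $N$ depends on $F$. An approximation of $\log Z(G)$ within $\frac12\gamma c_1^2\rho kN$ now gives $\mathrm{maxcut}(H)$ within $\rho k$. The gadget and sufficiently precise values of $c_F',g_*,m_*$ are constants of the reduction, and $G$ has $O(k)$ vertices. This proves NP-hardness.

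Finally take $H=K_4$, fix a vertex $a$, and let $N\to\infty$. The last term of (\ref{weight}) has size at most $6\gamma N$. The same linearization and the second inequality in (\ref{well}) give
\begin{equation}\label{neck}
P_G(|m_a|\le m_*/2)\le(N+1)\exp\big(N(12\gamma+8\xi-c_1)\big).
\end{equation}
We require $12\gamma+8\xi\le c_1/2$. By symmetry, the events $m_a>m_*/2$ and $m_a<-m_*/2$ are equally likely. One update changes $m_a$ by at most $2/N$. So the conductance is exponentially small in $N$, which is proportional to $n$, and the mixing time is exponential.
\end{proof}

\section{Undecidability and the Role of Trees}

\begin{theorem}\label{main}
There is an algorithm which, given a Turing machine $M$, outputs a family $\Gamma_M$ of two-state interactions and fields such that, on graphs of maximum degree three, $\Gamma_M$ is hard if $M$ halts and easy if $M$ does not halt.
\end{theorem}

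We use the following consequence of \cite{BCLV,BCV}.

\begin{lemma}[Bowen, Chapman, Lubotzky, Vidick]\label{al}
From $M$ one can compute a finite set $S$, a finite set $W_0$ of words in the free group on $S$, a collection $\mathcal P$ of subsets of $W_0$, and a rational $\lambda_0>0$ with the following property. In an action of the free group, call a point $x$ good if $\{w\in W_0:wx=x\}\in\mathcal P$. If $M$ halts, there is an action on a nonempty finite set all of whose points are good. Otherwise, in every finite action at least a fraction $\lambda_0$ of the points are not good.
\end{lemma}

In the language of those papers, \cite{BCV} reduces halting to tailored games, and \cite{BCLV} converts these into subgroup tests, with perfect completeness and an explicit soundness bound. Take for $W_0$ all the words queried by the test, and for $\mathcal P$ the patterns that pass every challenge.

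\begin{lemma}\label{rule}
From $M$ one can compute a rule $\mathcal R$ and a rational $\lambda\in(0,1]$ such that $\mathcal R$ has a perfect arrangement if $M$ halts, and all its arrangements are $\lambda$-deficient otherwise.
\end{lemma}

\begin{proof}
Let $W$ be a ball about the identity $1$ of the free group which contains $W_0$ and $S$. Put $\Delta=|W|$ and fix $\Delta^3$ colors. A \emph{profile} is a map $p$ from $W$ to the colors. A label is a triple $(p,b,i)$ with $b\in\{0,1\}$ and $i\in\{0,\dots,\Delta-1\}$. Its color is $p(1)$.

A star is specified by its own label $(p,b,i)$ and a profile $p_c$ for each $c\in p(W)$. We require that $p_{p(1)}=p$, that $\{w\in W_0:p(w)=p(1)\}\in\mathcal P$, and that
\begin{equation}\label{comp}
p_{p(w)}(w')=p(w'w)\qquad\text{whenever }w,w',w'w\in W .
\end{equation}
In particular $p_c(1)=c$. The \emph{proper} neighbor labels of the star are $(p_c,b,i)$ for $c\ne p(1)$. If there are $k$ of them, its \emph{padding} neighbor labels are the $(p,1-b,j)$ with $(i+j)\bmod\Delta<\Delta-k$. Call an ordered pair $(c,c')$ of distinct colors in $p(W)\setminus\{p(1)\}$ \emph{declared} if $c'\in p_c(W)$. Let $T$ be the number of declared pairs.

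A triangle containing a padding edge would contain exactly two, and its proper edge would join equal colors. This is impossible. Adjacent proper neighbors of a vertex give a declared pair. Hence $t_u\le T_u$ always, and at a perfect vertex every declared pair of neighbors is adjacent.

Suppose $M$ halts, and take a finite action all of whose points are good. Join $x$ to every $wx\ne x$ with $w\in W$. Color the points so that distinct points within distance $3$ have different colors. Give $x$ the profile that sends $w$ to the color of $wx$. If $(y,z)$ is a declared pair of neighbors of $x$, then $y$ has a neighbor with the color of $z$. That neighbor is within distance $3$ of $z$, so it is $z$. Take one copy of this graph for each $(b,i)$, and add the padding edges among the copies of each point. The result is a perfect arrangement.

Now take any arrangement $U$. For a vertex $x$ with profile $p$, let $w\cdot x$ be $x$ if $p(w)=p(1)$. Otherwise let it be the proper neighbor of color $p(w)$, if there is one. We claim that for perfect $x$,
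\begin{equation}\label{act}
w'\cdot(w\cdot x)=(w'w)\cdot x\qquad\text{whenever }w,w',w'w\in W .
\end{equation}
Put $y=w\cdot x$ and $z=(w'w)\cdot x$. By (\ref{comp}), $z$ has the color required of $w'\cdot y$. So it suffices that $z$ equals $y$ or is a proper neighbor of $y$. This is clear if two of $x,y,z$ coincide. Otherwise $(y,z)$ is a declared pair, and the claim follows.

By (\ref{act}), for each $s\in S$ the map $x\mapsto s\cdot x$ is injective on perfect vertices. Extend these maps to permutations of $U$, which defines an action of the free group. Suppose that $x$ and all its neighbors are perfect. Then (\ref{act}) and induction on the length of $w$ give $wx=w\cdot x$ for all $w\in W$, so $x$ is good. If $M$ does not halt, the fraction of imperfect vertices is therefore at least $\lambda=\lambda_0/(\Delta+1)$. This applies to every induced subgraph too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
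Take $\mathcal R$ and $\lambda$ from Lemma \ref{rule}, put $\Gamma_M=\Gamma(\mathcal R,\lambda)$, and apply Theorem \ref{transfer}.
\end{proof}

The machines that do not halt are not recursively enumerable. This gives the following answer to the search for a sharp condition.

\begin{corollary}
It is undecidable whether the Glauber dynamics of a given family mixes in polynomial time on all graphs of maximum degree three. Every recursively enumerable sufficient condition for polynomial mixing fails for some easy family. If NP$\ne$RP, both statements also hold for the existence of an FPRAS.
\end{corollary}

The last theorem uses only very small rules and does not depend on Lemma \ref{al}.

\begin{theorem}\label{trees}
(a) There is a hard family which is easy on the systems of girth at least $10$.

(b) There are an easy family $\Gamma$ and $c>0$ with the following property. For every $t$ there are a $\Gamma$-system on a tree, a vertex $v$, and two pinnings of the same set which agree within distance $t$ of $v$, such that the two marginals at $v$ differ by at least $c$.
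\end{theorem}

\begin{proof}
(a) Take $\Delta=2$, $\lambda=1$, and the stars $(1;2,3;2)$, $(2;3,1;2)$, $(3;1,2;2)$. A triangle is a perfect arrangement. Satellite chains have three beads, so a triangle in the arrangement of a system gives a cycle of length at most $9$. For girth at least $10$ the arrangement is thus $1$-deficient. Apply Theorem \ref{transfer}.

(b) Take $\Delta=3$ and $\lambda=1/3$. Let $\mathcal R$ have labels in $\mathbb Z_4\times\{0,1\}$ and the stars
$$\big((i,b);\ (i+1,b'),(i-1,0),(i-1,1);\ 0\big),$$
with the three neighbors listed in every order. Its arrangements are bipartite. Each vertex at level $i$ has at most one neighbor at level $i+1$, so the average degree is at most $2$. Hence at least a third of the vertices are not full, and $\Gamma=\Gamma(\mathcal R,1/3)$ is easy.

Let $\mathcal R'$ consist of the six stars of $K_{3,3}$, with distinct labels and $T=0$. It has a perfect arrangement, and $\Gamma'=\Gamma(\mathcal R',1/3)$ has the same numerical parameters as $\Gamma$. Consider the $\Gamma'$-systems $G$ in (\ref{neck}). By symmetry the hub spins have mean zero, and $\E m_a^2\ge m_*^2/5$ for large $N$. Only $O(N)$ pairs of hubs are within distance $t$. So for large $N$ two hub beads $v,v'$ at distance greater than $t$ have covariance at least $c=m_*^2/6$. Pinning $v'$ to $+$ or to $-$ gives marginals at $v$ that differ by at least $c$.

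By Weitz's theorem \cite{We06} (see \cite[Lemma 4]{ZLB}), the same two marginals occur at the root of the self-avoiding tree of $G$ at $v$. This is a finite subtree of the universal cover of $G$, whose leaves are pinned and whose other vertices keep all their neighbors. The two pinnings differ only at copies of $v'$.

In the universal cover, the satellites and base edges form infinite $3$-regular trees. Direct each of them towards one of its ends. Label each satellite by its level modulo $4$, and number the two children of each satellite $0$ and $1$. This replaces the stars of $\mathcal R'$ by stars of $\mathcal R$ without changing any coupling or total field. Hence the self-avoiding tree is a pinned $\Gamma$-system.
\end{proof}

\section{Conclusions and Discussions}

For general two-state systems, correlation decay on trees is a sufficient condition for approximation but not a necessary one. No decidable condition can replace it, unless NP$=$RP. The reason is that trees govern the worst influence on a single vertex, whereas the complexity of our families is governed by an operator norm. That norm depends on which local patterns a finite graph can realize at most of its vertices simultaneously.

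Several questions remain. The construction uses asymmetric interactions to prevent a spoke from joining two hubs, and we do not know whether finite families of symmetric interactions have a decidable classification. The case of a single asymmetric interaction is also not covered. Finally, the approximation scheme proved here for the easy families is randomized. We have not given a deterministic one.

\end{document}
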